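# Count-Min: The Attainable Error Distributions of Linear Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch answers a pointwise query with a random error, and its user cares about the whole distribution of that error. Existing lower bounds treat one confidence level at a time on worst case data. This leaves two questions. Which error distributions can be obtained from $m$ counters on data of a given skew? Can one sketch be well tuned for every confidence level?

We answer both, up to an absolute constant factor in $m$. Let $k\sigma(k)^2$ be the sum of the squared counts outside the $k$ largest. For every profile $\sigma$, the best error tails that linear sketches can guarantee on a large universe are
$$P(|\text{error}|>\varepsilon)\le\prod_a\Big(1+\frac{\varepsilon^2}{\sigma(k_a)^2}\Big)^{-1},\qquad \sum_a k_a=m .$$
One estimator attains these tails without knowing $\sigma$, and it reports valid confidence intervals at all levels. When $\sigma$ decays at most polynomially, a Count-Min table with rows of unequal widths is optimal. Being well tuned at all failure probabilities down to $\delta$ costs a factor $\Theta(\log\log(1/\delta))$ in space, for every streaming algorithm that supports deletions.

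The upper bound calibrates each row with empirical errors. The lower bound rests on the fact that doubling all counts adds only one bit of entropy per counter.

## 1 Introduction

The Count-Min sketch [4] and the Count sketch [3] are the standard tools for estimating item counts in small space. Ting [16] showed that the error distribution of a counter can be read from the sketch. He used it to obtain confidence intervals, likelihood based estimators, and a rule for choosing depth and width.

That work optimizes within a rectangular table, so it does not say whether some other sketch would give a much better error distribution on the same data. It also finds that the best depth depends on the confidence level. A user who wants both a small typical error and very rare large errors is not told what to build, or whether the two goals conflict.

This paper determines the attainable error distributions. The user gives a bound on the tail norms of the data and any list of error tolerances with failure probabilities. We give a formula for the number of counters needed by the best linear sketch. The formula is correct up to absolute constants for every such input. Its lower bound allows arbitrary real matrices, infinite precision and unlimited computation.

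The formula has three consequences.

1. On power law data, Count-Min is optimal once its rows may have different widths. On data with sharp drops it can lose an unbounded factor, and a second kind of row removes the loss.
2. A sketch with $O(k)$ counters has mean squared error at most $\sigma(k)^2$ on every count vector, however large the heavy hitters are.
3. The costs of confidence levels add. Guaranteeing error $\sigma(K_t)$ with failure probability $e^{-t}$ for each $t$ takes $\Theta(\sum_t K_t)$ counters.

Sections 2 and 3 give definitions and earlier work. Section 4 states the main theorems. Sections 5 and 6 construct the estimators, and section 7 proves the lower bound. Section 8 derives the consequences for tuning.

## 2 Count-Min

Items are $1,\dots,U$, and $\mathbf n$ is the vector of their counts. A *linear sketch* with $m$ counters stores $\mathbf V=\mathbf M\mathbf n$, where $\mathbf M$ is a random real $m\times U$ matrix that does not depend on $\mathbf n$. An estimator $\hat n_x$ may use $\mathbf V$, $\mathbf M$ and $x$.

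Following [16], we call the Count-Min table without its estimator a *Count+ summary*. Each row hashes every item to one counter and adds its count there. We allow the rows to have different widths. As in [16], hash functions are fully random and are not charged for space. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between uses.

### 2.1 Tail norms

For $k\ge1$, let $T_{\mathbf n}(k)$ be the sum of $n_y^2$ over all items except the $k$ largest in absolute value. Put
$$\sigma_{\mathbf n}(k)^2=T_{\mathbf n}(k)/k .$$
This is the usual noise level of a row of width $k$.

We describe the skew of the data by a benchmark vector $\mathbf b$ with $d\ge1$ nonzero entries. It defines the class
$$\mathcal C(\mathbf b)=\{\mathbf n\in[0,\infty)^U:\ T_{\mathbf n}(k)\le T_{\mathbf b}(k)\text{ for all }k\ge1\}.$$

### 2.2 Specifications and shapes

A *specification* is a finite nonempty list of pairs $(\varepsilon_\ell,\delta_\ell)$ with $\varepsilon_\ell>0$ and $0<\delta_\ell\le1/3$. A sketch *meets* it on $\mathcal C(\mathbf b)$ if, for each $\ell$, some estimator satisfies
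$$P(|\hat n_x-n_x|>\varepsilon_\ell)\le\delta_\ell\qquad\text{for all }\mathbf n\in\mathcal C(\mathbf b)\text{ and all }x .$$

A *shape* is a list $\mathbf k=(k_1\ge\dots\ge k_r)$ of positive integers. Its size is $|\mathbf k|=\sum_ak_a$. It has two error exponents,
$$\mathcal E_{\mathbf n}(\varepsilon)=\sum_a\log\Big(1+\frac{\varepsilon^2}{\sigma_{\mathbf n}(k_a)^2}\Big),\qquad \mathcal E^+_{\mathbf n}(\varepsilon)=\sum_a\min\Big(1,\frac{\varepsilon^2}{\sigma_{\mathbf n}(k_a)^2}\Big),$$
where a positive number divided by zero is $\infty$.

| Symbol | Definition |
|---|---|
| $\mathbf n,\ \mathbf b$ | True counts and benchmark counts |
| $U,\ d$ | Universe size and number of nonzero benchmark counts |
| $m,\ \mathbf M,\ \mathbf V$ | Number of counters, sketch matrix, counters |
| $T(k),\ \sigma(k)$ | Squared tail norm and noise level at width $k$ |
| $\mathbf k$ | Shape |
| $\mathcal E,\ \mathcal E^+$ | Error exponents of a shape |

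## 3 Existing work

**Upper bounds.** The closest result is that of Minton and Price [13]. For a Count sketch with $r$ rows of width $k$ and any $t\le r$, the squared error is at most $(t/r)\sigma(k)^2$ with probability $1-2e^{-ct}$. This is our upper bound for equal widths and $\varepsilon\le\sigma(k)$. Larsen, Pagh and Tětek [11] bound the mean squared error of three rows by $O(\min(\|\mathbf n\|_1^2/k^2,\|\mathbf n\|_2^2/k))$, which grows with the heavy hitters. Aamand, Indyk and Vakilian [1] analyze the expected error of the two standard sketches on Zipf data. Rows of unequal widths are used in practice to mix counter sizes [17].

**Error estimation.** Ting [16] obtains intervals from the counters that do not contain the queried item. His optimality theorem assumes a fixed depth, a width tending to infinity and a log-concave error distribution. Sesia and Favaro [15] obtain conformal intervals for exchangeable streams. Neither result compares against all sketches.

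**Lower bounds.** Minton and Price also give a matching lower bound for each single $t$. It uses the Gaussian channel method of Price and Woodruff [14], so its hard data has a flat Gaussian tail. Lower bounds in bits at a single accuracy and confidence appear in [6, 8, 9]. We borrow from Do Ba, Indyk, Price and Woodruff [6] the idea of stacking geometrically scaled copies of an instance. We also use the principle behind filter lower bounds [2], that a false positive rate $\delta$ requires about $\log(1/\delta)$ information per item.

## 4 Our methods

For a benchmark and a specification, define
$$\Phi=\min\Big\{|\mathbf k|:\ \prod_a\Big(1+\frac{\varepsilon_\ell^2}{\sigma_{\mathbf b}(k_a)^2}\Big)^{-1}\le\delta_\ell\ \text{ for all }\ell\Big\}.$$
The shape $(d)$ shows that $\Phi\le d$. Theorem 1 says that $\Phi$ is the cost of the specification.

**Theorem 1.** *Fix any benchmark and any specification, and let $U\ge100d^2/\min_\ell\delta_\ell$. The least number of counters in a linear sketch that meets the specification on $\mathcal C(\mathbf b)$ lies between $c\Phi$ and $C\Phi$.*

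The upper bound holds in a stronger form. The benchmark is used only to choose the shape. Estimates and intervals then adapt to the actual data.

**Theorem 2.** *For every shape $\mathbf k$ there is a linear sketch with at most $C|\mathbf k|$ counters, an estimator $\hat n_x$, and intervals $I_1,I_2,\dots$ computed from the sketch, such that for every $\mathbf n\in\mathbb R^U$, every $x$ and every $\varepsilon>0$:*

*(a) $P(n_x\notin I_t)\le e^{-t}$.*

*(b) If $\mathcal E_{\mathbf n}(\varepsilon)\ge t$, then $P\big(I_t\not\subseteq[n_x-\varepsilon,n_x+\varepsilon]\big)\le e^{-t}$.*

*(c) If $\mathcal E_{\mathbf n}(\varepsilon)\ge1$, then $P(|\hat n_x-n_x|>\varepsilon)\le\exp(-\mathcal E_{\mathbf n}(\varepsilon))$.*

*If $\mathcal E$ is replaced by $\mathcal E^+$, the sketch can be taken to be a Count+ summary.*

Since $\mathcal E_{\mathbf n}\ge\mathcal E_{\mathbf b}$ on $\mathcal C(\mathbf b)$ and $\log(1/\delta_\ell)>1$, part (c) gives the upper bound in Theorem 1.

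The next lemma reduces Theorem 2 to constructing intervals with loose constants. It uses the nested interval device of [5] and applies to either exponent.

**Lemma 3.** *Let $C_0$ be an absolute integer constant. Suppose that for every shape, a sketch with $O(|\mathbf k|)$ counters gives closed intervals $J_t$ with the following properties. First, $P(n_x\notin J_t)\le C_0e^{-t}$. Second, $P(J_t\not\subseteq[n_x-\varepsilon,n_x+\varepsilon])\le C_0e^{-t}$ whenever the exponent at $\varepsilon$ is at least $C_0t$. Then (a)–(c) can be achieved for that exponent.*

*Proof.* Take an integer $p\ge1+\log(3C_0)$, and repeat each entry of the shape $2pC_0$ times. Put $I_t=\bigcap_{t'\ge t}J_{pt'}$. These sets increase with $t$. Let $\hat n_x$ be the point nearest zero in the first nonempty one, or zero if all are empty.

A union bound gives $P(n_x\notin I_t)\le2C_0e^{-pt}$, which proves (a). Suppose the original exponent is at least $t/2$. Then $n_x\in I_t\subseteq[n_x-\varepsilon,n_x+\varepsilon]$ except with probability $3C_0e^{-pt}\le e^{-t}$. This proves (b). On the same event $\hat n_x\in I_t$. For (c), let $t$ be the exponent rounded up, or let $t\to\infty$ if it is infinite. ∎

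## 5 Estimation from Count+ rows

This section proves Theorem 2 for $\mathcal E^+$. Here and in section 6, write $\sigma=\sigma_{\mathbf n}$ and $\sigma_a=\sigma(k_a)$.

### 5.1 A single row

A row of nominal width $k$ has $32k$ counters arranged in pairs. Let $D$ be the counter of $x$ minus its partner. This is the known way to simulate a Count sketch row (see [11]). The error $\xi=D-n_x$ is symmetric about zero.

The pair contains one of the $k$ largest other items with probability at most $1/16$. The remaining items contribute mean zero and variance at most $\sigma(k)^2/16$. Hence
$$P(|\xi|>\sigma(k))\le1/8. \tag{1}$$
The difference in the cyclically next pair has the same law as $\xi$, and it is observed.

### 5.2 Empirical scales

Round each $k_a$ up to a power of two. This at most doubles the size and does not reduce the exponent. Store one row for each $a$. Let group $g=1,2,\dots$ consist of the $r_g\ge0$ rows of nominal width $k_1/2^{g-1}\ge1$.

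For group $g$, store $N_g=16(r_g+g)+1$ further *pilot* rows of the same width. The total space is $O(|\mathbf k|)$ because $\sum_gg2^{-g}<\infty$. Each pilot row supplies one independent copy of $|\xi|$. For every row $a$ in the group, let $\hat s_a$ be the median of these copies.

Call the group *good* if $\hat s_a\le\sigma_a$ and $F(\hat s_a)\ge1/4$, where $F$ is the c.d.f. of $|\xi|$. One copy violates the first condition with probability at most $1/8$, by (1), and the second with probability at most $1/4$. By Hoeffding's inequality, the group is bad with probability at most $2e^{-N_g/8}\le e^{-r_g-g}$.

Let $B$ be the number of non-pilot rows in bad groups. Then $\mathbb Ee^B\le\prod_g(1+e^{-g})\le2$, so
$$P(B>t)\le2e^{-t}. \tag{2}$$

### 5.3 The interval

For $\rho\ge0$, define
$$\eta_a=\frac{\rho}{\rho+\hat s_a},\qquad \chi_a(u)=\max\Big(-1,\min\Big(1,\frac{u}{\rho+\hat s_a}\Big)\Big),\qquad A(\rho)=\sum_a\eta_a^2 .$$
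If $\rho=\hat s_a=0$, take $\eta_a=1$ and $\chi_a=\operatorname{sign}$. The function $A$ is continuous and nondecreasing.

Choose the least $\rho$ with $A=A(\rho)\ge512t$. If there is none, put $J_t^+=\mathbb R$. Otherwise let $J_t^+$ be the closure of
$$\{\theta:|S(\theta)|\le A/16\},\qquad S(\theta)=\sum_a\eta_a\chi_a(D_a-\theta).$$
This is an interval because $S$ is nonincreasing.

**Lemma 4.** *We have $P(n_x\notin J_t^+)\le2e^{-t}$. If $\mathcal E^+_{\mathbf n}(\varepsilon)\ge2049t$, then $P(J_t^+\not\subseteq[n_x-\varepsilon,n_x+\varepsilon])\le4e^{-t}$.*

*Proof.* Condition on the pilot rows. For fixed $\theta$, the terms of $S(\theta)$ are independent and lie in $[-\eta_a,\eta_a]$. A deviation of $A/16$ from the mean in a given direction therefore has probability at most $e^{-A/512}\le e^{-t}$. Symmetry gives $\mathbb ES(n_x)=0$, which proves the first claim.

For the second, suppose $B\le t$. The good rows give
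$$A(\varepsilon)\ge(\mathcal E^+_{\mathbf n}(\varepsilon)-t)/4\ge512t,$$
so $\rho\le\varepsilon$. It follows that
$$\chi_a(\xi_a-\varepsilon)\le\chi_a(\xi_a)-\eta_a\mathbf 1(|\xi_a|\le\hat s_a).$$
For $\rho>0$ this holds because no clipping occurs between $\xi_a-\rho$ and $\xi_a$ when $|\xi_a|\le\hat s_a$. For $\rho=0$ it is immediate.

Thus $\mathbb ES(n_x+\varepsilon)\le-(A-t)/4\le-A/8$, and $S(n_x+\varepsilon)<-A/16$ except with probability $e^{-t}$. The point $n_x-\varepsilon$ is treated symmetrically. Monotonicity of $S$ and (2) finish the proof. ∎

Lemmas 3 and 4 prove the Count+ part of Theorem 2.

## 6 Estimation from Fourier rows

A collision can give a Count+ row an arbitrarily large error, with a probability that does not shrink as $\varepsilon$ grows. To obtain the exponent $\mathcal E$, we need a row whose error has a polynomial tail regardless of the heavy hitters.

We use Prony's measurements and an adaptive filter. The filter is a regularized form of the APES method of Li and Stoica [12]. It is compared with an oracle filter, in the spirit of [10].

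### 6.1 Annihilating filters

Identify $p\in\mathbb C^L$ with the polynomial $p(z)=v(z)^Tp$, where $v(z)=(1,z,\dots,z^{L-1})^T$. If $|z|=1$ and $p(z)=1$, then $L\|p\|^2\ge1$. Lemma 5 shows that prescribing random zeros raises this minimum only slightly.

**Lemma 5.** *There is an absolute integer $C_1$ with the following property. Let $L\ge C_1k$, and let $z_0,\dots,z_k$ be independent and uniform on the unit circle. Put*
$$\Lambda_*^2=\min\{L\|p\|^2:\ p(z_0)=1,\ p(z_1)=\dots=p(z_k)=0\}.$$
*Then $\mathbb E\Lambda_*^{1/20}\le C$.*

The proof is in Appendix A.1.

### 6.2 A row that calibrates itself

A *Fourier row* of width $k$ gives each item $y$ an independent uniform point $z_y$ on the unit circle and an independent random sign $s_y$. With $L=C_1(k+1)$, it stores the real and imaginary parts of
$$V_l=\sum_yn_ys_yz_y^l,\qquad 0\le l\le2L-2 .$$

**Lemma 6.** *Let $\beta=1/80$. From a Fourier row one can compute an estimate $D$ and a radius $R\ge0$ such that, for every $\mathbf n$,*
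$$|D-n_x|\le R\,Y^{1/\beta},\qquad \mathbb EY\le1,\qquad \mathbb ER^\beta\le C\sigma(k)^\beta,$$
*where $Y$ is some nonnegative random variable.*

*Proof.* Form the $L\times L$ Hankel matrix $H=(s_xV_{l+l'})_{l,l'}$, and put $v=v(z_x)$. Then $H=n_xvv^T+H_0$, where $H_0=H_0^T$ is independent of $z_x$. For a scale $\lambda\in\{2^j:j\in\mathbb Z\}$, define
$$Q_\lambda(G,p)=L\|p\|^2+\frac{\|Gp\|^2}{L\lambda^2},$$
$$\Lambda_\lambda(z)^2=\min_{p(z)=1}Q_\lambda(H_0,p),\qquad \bar\Lambda_\lambda(z)^2=\min_{p(z)=1,\ p(z_x)=0}Q_\lambda(H,p).$$
The quantity $\bar\Lambda_\lambda(z)$ is observable. It measures the difficulty of a query for an absent item placed at $z$. Since $Hp=H_0p$ when $p(z_x)=0$, we have $1\le\Lambda_\lambda\le\bar\Lambda_\lambda$. Let $Z_\lambda$ and $\bar Z_\lambda$ be the averages of $\Lambda_\lambda^{1/20}$ and $\bar\Lambda_\lambda^{1/20}$ over the circle.

*An estimate at each scale.* Let $(\theta_\lambda,p)$ minimize $Q_\lambda(H-\theta vv^T,p)$ over real $\theta$ and $p$ with $p(z_x)=1$. This is a least squares problem, because $(H-\theta vv^T)p=Hp-\theta v$. Its value is at most $\Lambda_\lambda(z_x)^2$. If $p_0$ attains $\Lambda_\lambda(z_x)$, then
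$$n_x-\theta_\lambda=p_0^T(H-\theta_\lambda vv^T)p-p^TH_0p_0 .$$
Applying Cauchy–Schwarz to both terms gives
$$|n_x-\theta_\lambda|\le2\lambda\Lambda_\lambda(z_x)^2. \tag{3}$$

*Calibration of all scales at once.* Put
$$X=\sum_{j\ge1}4^{-j}\sup\{\Lambda_\lambda(z_x)^{1/20}:Z_\lambda\le2^j\},$$
where an empty supremum is zero. Given $H_0$, the point $z_x$ is uniform, and $\Lambda_\lambda$ is monotone in $\lambda$. By monotone convergence, the $j$th supremum has conditional mean at most $2^j$. Hence $\mathbb EX\le1$.

For any $\lambda$, choose $j\ge1$ with $2^{j-1}\le Z_\lambda\le2^j$. Then $\Lambda_\lambda(z_x)^{1/20}\le4^jX\le4\bar Z_\lambda^2X$. By (3), simultaneously for all $\lambda$,
$$|n_x-\theta_\lambda|\le R_\lambda X^{40},\qquad\text{where } R_\lambda=2\lambda(4\bar Z_\lambda^2)^{40}.$$

Put $R=2\inf_\lambda R_\lambda$ and $Y=\sqrt X$. If $R>0$, let $D=\theta_\lambda$ for the largest $\lambda$ with $R_\lambda\le R$. If $R=0$, let $D$ be the limit of $\theta_\lambda$ along scales with $R_\lambda\to0$, which is $n_x$ almost surely. This proves the first two claims.

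*Size of the radius.* Let $\lambda\ge\sigma(k)$, and let $z$ be an independent uniform point. Take the minimizer $p$ of Lemma 5 that equals one at $z$ and vanishes at $z_x$ and at the points of the $k$ largest other items. Add dummy points if there are too few items.

Averaging over the signs and points of the remaining items gives $\mathbb E\|Hp\|^2\le L\,T(k)\|p\|^2$. So the conditional mean of $Q_\lambda(H,p)$ is at most $2\Lambda_*^2$. Jensen's inequality and Lemma 5 give $\mathbb E\bar Z_\lambda\le C$.

Finally, $R_\lambda^\beta=2(2\lambda)^\beta\bar Z_\lambda$. Take $\lambda\in[\sigma(k),2\sigma(k))$, or let $\lambda\to0$ if $\sigma(k)=0$. ∎

### 6.3 Combining the rows

*Proof of Theorem 2.* Store the summary of section 5 and an independent Fourier row of each width $k_a$. Let $(D_a,R_a,Y_a)$ be given by Lemma 6. With the convention $0/0=0$, put
$$e_a(\theta)=\tfrac12\big(1+(|D_a-\theta|/R_a)^\beta\big).$$
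Let $J_t^F$ be the closed convex hull of the set of $\theta$ such that $\prod_{a\le j}e_a(\theta)\le e^t$ for every $j$.

The variables $e_a(n_x)$ are independent and have mean at most one. The maximal inequality for nonnegative supermartingales gives $P(n_x\notin J_t^F)\le e^{-t}$. So $J_t=J_t^+\cap J_t^F$ misses $n_x$ with probability at most $3e^{-t}$.

Now put $u_a=\varepsilon/\sigma_a$ and $f_a=\inf_{|\theta-n_x|\ge\varepsilon}e_a(\theta)\ge1/2$. By Markov's inequality, except with probability $Cu_a^{-\beta/2}$ we have
$$R_a\le\sigma_a\sqrt{u_a}\qquad\text{and}\qquad Y_a^{1/\beta}\le\sqrt{u_a}/2 .$$
In that case $|D_a-n_x|\le\varepsilon/2$, and so $f_a\ge\frac12(\sqrt{u_a}/2)^\beta$. Hence there is an absolute $u_0\ge2$ such that
$$\mathbb Ef_a^{-1}\le Cu_a^{-\beta/2}\le(1+u_a^2)^{-\beta/8}\qquad\text{whenever }u_a\ge u_0 .$$
If $\sigma_a=0$, then $f_a=\infty$ and this still holds.

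The rows with $u_a\ge u_0$ form an initial segment of the shape. Suppose they contribute at least $16t/\beta$ to $\mathcal E_{\mathbf n}(\varepsilon)$. By Markov's inequality, the product of their $f_a$ exceeds $e^t$ except with probability $e^{-t}$. When it does, $J_t^F\subseteq[n_x-\varepsilon,n_x+\varepsilon]$.

Every other row satisfies $\log(1+u_a^2)\le\log(1+u_0^2)\min(1,u_a^2)$. Therefore, if $\mathcal E_{\mathbf n}(\varepsilon)\ge C_0t$ with $C_0$ large, either the preceding case applies or $\mathcal E^+_{\mathbf n}(\varepsilon)\ge2049t$ and Lemma 4 applies. Lemma 3 completes the proof. ∎

## 7 Optimality

We now prove the lower bound in Theorem 1. Write $\sigma=\sigma_{\mathbf b}$ and $T=T_{\mathbf b}$. Suppose a sketch with $m$ counters meets the specification. Then $m\ge1$, because the largest count in the class is unrestricted.

The median of 81 independent copies fails with probability at most
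$$(4\delta_\ell(1-\delta_\ell))^{81/2}\le\min(\delta_\ell,1/100).$$
At the cost of a constant factor in $m$, we may therefore assume that $\delta_\ell\le1/100$ and $U\ge d^2/\delta_\ell$. Put $t_\ell=\log(1/\delta_\ell)$. We treat any random choices of the estimators as part of $\mathbf M$.

Let $c_0=10^{-5}$, and let $K$ be the power of two with $64m/c_0<K\le128m/c_0$. If $\sigma(K)=0$, then $\Phi\le K$ and we are done. So assume $\sigma(K)>0$, which implies $K<d$.

### 7.1 Reduction to an information bound

**Proposition 7.** *Suppose weights $w_\ell\ge0$ satisfy $\sum_\ell w_\ell\le K$ and*
$$\sum_\ell w_\ell\log\Big(1+\frac{\varepsilon_\ell^2}{\sigma(k)^2}\Big)\le k\qquad\text{for }k=1,2,4,\dots,K. \tag{4}$$
*Then $\sum_\ell w_\ell t_\ell\le64m/c_0$.*

*Proof of the lower bound from Proposition 7.* Condition (4) alone implies $\sum w_\ell\le K$. Otherwise, scaling the weights down to have sum $K$ would give $K\le64m/c_0$, which is false.

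Linear programming duality now gives real numbers $r_k\ge0$, for $k=1,2,4,\dots,K$, such that
$$\sum_kkr_k\le K,\qquad \sum_kr_k\log\Big(1+\frac{\varepsilon_\ell^2}{\sigma(k)^2}\Big)\ge t_\ell\quad\text{for all }\ell .$$
The shape with $\lceil r_k\rceil$ entries equal to $k$ shows that $\Phi\le3K=O(m)$. ∎

The rest of this section proves Proposition 7.

### 7.2 The hard stream

Let $i_\ell$ be the least $i\ge0$ with $3\varepsilon_\ell2^{-i}\le\sigma(K)$. For each $\ell$ and each $0\le i\le i_\ell$, independently create a $\mathrm{Poisson}(c_0w_\ell)$ number of *tokens* of size $3\varepsilon_\ell2^{-i}$. Tokens with $i=0$ are *top* tokens, and those with $i=i_\ell$ are *bottom* tokens. A token may be both.

Also create $q=20m$ *fillers* with independent sizes uniform on $[0,\rho]$, where $q\rho^2=c_0T(K)$. Give every token and filler an independent uniform label in $\{1,\dots,U\}$. The count $n_x$ is the total size carrying label $x$. This stream is independent of $\mathbf M$.

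Let $G_k$ be the sum over tokens of $\min(1,\text{size}^2/\sigma(k)^2)$. We use the elementary inequality
$$\sum_{i\ge0}\min(1,9u4^{-i})\le20\log(1+u).$$
Indeed, the left side is at most $12u$, and for $u>1$ it is at most $\log_4(9u)+7/3$. By (4), the mean and variance of $G_k$ are both at most $20c_0k$ for $k=1,2,4,\dots,K$.

Let $\mathcal G$ be the event that $G_k<k/8$ for all these $k$ and that there are fewer than $K/8$ bottom tokens. By the Chebyshev and Markov inequalities,
$$P(\mathcal G)\ge1-\sum_k2000c_0/k-8c_0\ge0.9 .$$

**Lemma 8.** *On $\mathcal G$, add one further token of any size. There are then fewer than $K$ tokens and fillers. If their labels are distinct, then $\mathbf n\in\mathcal C(\mathbf b)$.*

*Proof.* Each original token that is not a bottom token contributes one to $G_K$. So the total number is at most $K/4+q+1<K$, and $T_{\mathbf n}(j)=0$ for $j\ge K$.

For $j<K$, take the power of two $k$ with $k/2<j\le k$. Remove the added token and all tokens larger than $\sigma(k)$. At most $\lceil k/8\rceil\le j$ tokens are removed. The remaining squared sizes sum to at most $T(k)/8+c_0T(K)\le T(j)$. ∎

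### 7.3 The sketch holds $O(m)$ information about the top tokens

Let $M_x$ be column $x$ of $\mathbf M$, and let $\Sigma$ be the sum of $M_xM_x^T$ over the $q$ filler labels. Call a label $x$ *regular* if $M_x$ lies in the range of $\Sigma$ and $M_x^T\Sigma^+M_x\le1$, where $\Sigma^+$ is the pseudoinverse.

Append a fresh uniform label to the filler labels. The leverage scores of the resulting $q+1$ columns are exchangeable and sum to at most $m$. An irregular fresh label has leverage at least $1/2$. Hence the fraction $\pi$ of regular labels satisfies
$$\mathbb E(1-\pi)\le2m/(q+1)\le1/10. \tag{5}$$

Let $\mathcal F$ record $\mathbf M$, the filler labels, the numbers of tokens of each type $(\ell,i)$, which tokens have irregular labels, and those labels. Given $\mathcal F$, the other token labels are independent and uniform on the regular set. The filler sizes remain independent of them.

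Subtract the irregular tokens from $\mathbf V$, and apply $\Sigma^{-1/2}$ on the range of $\Sigma$, whose dimension is $m'\le m$. Given $\mathcal F$, this loses no information. The result is $W+Z$, where $W$ comes from the regular tokens and $Z$ from the fillers.

In these coordinates regular columns have norm at most one. Also, $Z$ is the image of the uniform law on $[0,\rho]^q$ under a matrix with orthonormal rows. Let $W_{\rm top}$ and $W_{\rm bot}$ be the contributions of the top and bottom tokens to $W$.

Write $h$ for differential entropy conditional on $\mathcal F$, averaged over $\mathcal F$, with value zero in dimension zero. All entropies below are finite, since $Z$ has bounded density and support and the expected number of tokens is finite.

**Lemma 9.** *The labels of the top tokens have mutual information at most $16m$ with $\mathbf V$, given $\mathcal F$.*

*Proof.* We first bound the effect of the bottom tokens. Complete the matrix defining $Z$ to an orthogonal matrix. The full image has entropy $q\log\rho$, and each added coordinate has variance $\rho^2/12$. Since $\frac12\log(2\pi e/12)<1/5$,
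$$h(Z)\ge\mathbb E[m']\log\rho-q/5 .$$
The expected number of bottom tokens is at most $c_0K$, and each has size at most $\sigma(K)$. So the conditional covariance of $W_{\rm bot}$ has expected trace at most $c_0T(K)=q\rho^2$. Comparison with a Gaussian density of covariance $\rho^2I$ gives
$$h(W_{\rm bot}+Z)\le\mathbb E[m']\big(\log\rho+\tfrac12\log(2\pi)+\tfrac1{24}\big)+q/2 .$$
In these two displays and the sentence before them, $\pi$ is the circle constant. By data processing,
$$h(W+Z)-h(W-W_{\rm bot}+Z)\le h(W_{\rm bot}+Z)-h(Z)\le15m. \tag{6}$$

Next we use self-similarity. Given $\mathbf M$ and the filler labels, the numbers of regular tokens of type $(\ell,i)$ are independent Poisson variables whose means do not depend on $i$. Thus layers $0,\dots,i_\ell-1$ have the same joint law as layers $1,\dots,i_\ell$ with all sizes doubled.

Moreover, $2Z$ has the law of $Z$ plus an independent vector. This is because a uniform variable on $[0,2\rho]$ is a uniform variable on $[0,\rho]$ plus $\rho$ times a fair bit. Therefore
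$$\begin{aligned}h(W-W_{\rm bot}+Z)&=h\big(2(W-W_{\rm top})+Z\big)\\&\le h\big(2(W-W_{\rm top})+2Z\big)\\&\le h(W-W_{\rm top}+Z)+m\log2 .\end{aligned}\tag{7}$$
The information in question equals $h(W+Z)-h(W-W_{\rm top}+Z)$. Adding (6) and (7) bounds it by $16m$. ∎

### 7.4 Each top token requires $\Omega(t_\ell)$ information

We use a standard consequence of data processing. Let $X'$ be a copy of a label $X$ drawn independently given $\mathcal F$. Suppose an event has probability at least $p$ for $(\mathcal F,X,\mathbf V)$ and at most $p'<1$ for $(\mathcal F,X',\mathbf V)$. Then
$$I(X;\mathbf V\mid\mathcal F)\ge p\log(1/p')-\log2. \tag{8}$$

*Proof of Proposition 7.* Given $\mathcal F$, the top labels are independent. Their joint information is therefore at least the sum of their individual informations. The identity $\mathbb E[Nf(N)]=\mu\,\mathbb Ef(N+1)$ for $N\sim\mathrm{Poisson}(\mu)$, together with Lemma 9, gives
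$$\sum_\ell c_0w_\ell\,\mathcal I_\ell\le16m. \tag{9}$$
Here $\mathcal I_\ell=I(X;\mathbf V\mid\mathcal F)$ in the experiment with one added top token of type $\ell$, whose label is $X$.

In that experiment, let $\mathcal A$ be the event that $\mathcal G$ holds for the original tokens, that $X$ is regular, and that at least half of all labels are regular. This event is determined by $\mathcal F$. The last two conditions fail with probability at most twice the expected fraction of irregular labels. By (5), $P(\mathcal A)\ge0.7$.

On $\mathcal G$, all labels in the stream and one further uniform label are distinct, except with probability $K^2/U\le\delta_\ell$. Consider the event that $\mathcal A$ holds and that the estimate at the tested label exceeds $3\varepsilon_\ell/2$.

At $X$, Lemma 8 and the specification show that this event has probability at least $0.7-2\delta_\ell\ge0.68$.

At a fresh uniform label, the true count is zero unless labels coincide. So the event has probability at most $2\delta_\ell$. On $\mathcal A$, the conditional law of $X'$ is at most twice the uniform law. Hence at $X'$ the event has probability at most $4\delta_\ell$.

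By (8) and $t_\ell\ge\log100$,
$$\mathcal I_\ell\ge0.68(t_\ell-\log4)-\log2\ge t_\ell/4 .$$
Substituting in (9) proves the proposition, and with it Theorem 1. ∎

## 8 Tuning sketch parameters

### 8.1 When Count-Min is enough

Corollary 10 shows that Fourier rows are unnecessary unless the noise level drops abruptly.

**Corollary 10.** *Let $\Gamma\ge2$. Suppose $\sigma_{\mathbf b}(k)\le\Gamma\sigma_{\mathbf b}(2k)$ for all $k\le\Phi$, and $\varepsilon_\ell\le\sigma_{\mathbf b}(1)$ for all $\ell$. Then a Count+ summary with $O(\Phi\log\Gamma)$ counters meets the specification.*

*Proof.* Round an optimal shape up to powers of two. Replace each entry $k$ by the chain $k,k/2,\dots,1$. Fix $\varepsilon=\varepsilon_\ell$, and let $j$ be the number of entries in this chain with noise level at most $\varepsilon$.

If $j=0$, the first entry contributes at least $\log(1+\varepsilon^2/\sigma_{\mathbf b}(k)^2)$ to $\mathcal E^+$. If $j\ge1$, the hypotheses give $\varepsilon\le\Gamma^j\sigma_{\mathbf b}(k)$. That logarithm is then at most $j\log(1+\Gamma^2)$, while the chain contributes at least $j$. Repeat each chain $\lceil\log(1+\Gamma^2)\rceil$ times and apply Theorem 2. ∎

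Some such hypothesis is needed. For $\mathbf b=(1,1)$ and $\varepsilon=1/3$, we have $\Phi\le2$ for every $\delta$. In a Count+ summary with $m$ counters, two given items collide in all rows with probability at least $e^{-m}$. They are then indistinguishable, so $m\ge\log(1/(2\delta))$.

### 8.2 Mean squared error

For squared loss, no tuning is needed. One sketch is optimal for all benchmarks at once.

**Corollary 11.** *There is a linear sketch with $O(k)$ counters such that $\mathbb E(\hat n_x-n_x)^2\le T_{\mathbf n}(k)/k$ for every $\mathbf n$. Conversely, if $U\ge300d^2$, every linear sketch with $m$ counters has worst case mean squared error at least $\sigma_{\mathbf b}(Cm)^2/3$ on $\mathcal C(\mathbf b)$.*

*Proof.* For the shape $(k,k,k)$, Theorem 2 gives $P((\hat n_x-n_x)^2>u\sigma_{\mathbf n}(k)^2)\le(1+u)^{-3}$ for $u\ge0.4$. Integrating proves the first claim.

For the second, let $\varepsilon^2$ exceed three times the worst case mean squared error. The sketch then meets $(\varepsilon,1/3)$. By Theorem 1, some shape of size at most $Cm$ satisfies
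$$1\le\mathcal E_{\mathbf b}(\varepsilon)\le\sum_a\frac{\varepsilon^2k_a}{T_{\mathbf b}(k_a)}\le\frac{\varepsilon^2}{\sigma_{\mathbf b}(Cm)^2}.\qquad∎$$

### 8.3 All confidence levels at once

Fix integers $K_2\ge\dots\ge K_{t_*}\ge1$. Consider the following guarantee for all nonnegative $\mathbf n$ and all $x$:
$$P\big(|\hat n_x-n_x|>\sigma_{\mathbf n}(K_t)\big)\le e^{-t},\qquad t=2,\dots,t_* . \tag{10}$$

**Theorem 12.** *On a sufficiently large universe, the least number of counters in a linear sketch satisfying (10) is $\Theta(\sum_tK_t)$. A Count+ summary attains this.*

*Proof.* The shape $(K_2,K_2,K_3,\dots,K_{t_*})$ has at least $t$ entries that are at least $K_t$. Theorem 2 for $\mathcal E^+$ gives (10), by letting $\varepsilon$ decrease to $\sigma_{\mathbf n}(K_t)$.

For the lower bound, fix any $z>1/2$. Take the Zipf benchmark $b_j=j^{-z}$ for $j\le d=2\sum_tK_t$. Then $\sigma_{\mathbf b}(k)=\Theta_z(k^{-z})$ for $k\le d/2$. A sketch satisfying (10) meets the specification $(\sigma_{\mathbf b}(K_t),e^{-t})$ on $\mathcal C(\mathbf b)$. By Theorem 1, it suffices to bound the size of a feasible shape from below. We may assume this size is at most $d/2$.

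For $1\le j\le K_2$, put $\tau(j)=\max\{t:K_t\ge j\}$. Feasibility gives
$$\tau(j)\le\sum_a\log\big(1+C_z(k_a/j)^{2z}\big).$$
Summing over $j$ yields
$$\sum_tK_t\le\sum_j\tau(j)\le|\mathbf k|\int_0^\infty\log(1+C_zu^{-2z})\,du .$$
The integral is finite because $z>1/2$. ∎

Take $K_t=\lceil B/t\rceil$ with $t_*\le B$. Any single level of (10) is met by a rectangular table with $O(B)$ counters and depth of order $t$. Meeting all of them takes $\Theta(B\log t_*)$ counters. With $\delta=e^{-t_*}$, the overhead is $\Theta(\log\log(1/\delta))$. The dependence of the best design on the confidence level, observed in [16], is thus a property of all linear sketches. It is already present on Zipf classes.

Nonlinear algorithms do not avoid this cost if they support deletions.

**Theorem 13.** *Let $K_{t_*}\ge9$ and $N\ge K_2^4$, and let the universe be sufficiently large. Consider streams of insertions and deletions whose counts remain nonnegative integers with total at most $N$. With free randomness, the least memory of any streaming algorithm satisfying (10) on these streams is $\Theta(\log N\sum_tK_t)$ bits.*

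The proof is in Appendix A.2.

## 9 Discussion

**Other counting sketches.** The lower bound uses only nonnegative counts, while the upper bound holds for signed counts. On tail norm classes, nonnegativity is therefore worth at most a constant factor in space. Section 5 reads only differences of paired counters, so Corollary 10 holds equally for the Count sketch.

**Scope.** Optimality is over the class $\mathcal C(\mathbf b)$. An estimator that is promised special arithmetic structure in the counts may do better. The lower bound needs a large universe, as is natural for strings or flow identifiers. Our constants are large, and we report no experiments.

**Computation.** A Count+ row changes one counter per update. A Fourier row changes all its counters, and we have analyzed it in exact real arithmetic. We do not know whether the exponent $\mathcal E$ can be attained with fast updates.

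## 10 Conclusion

Up to a constant factor in space, the error distributions that linear sketches can guarantee are indexed by shapes. An entry of width $k$ costs $k$ counters and adds $\log(1+\varepsilon^2/\sigma(k)^2)$ to the error exponent. Empirical errors suffice to attain this exponent and to certify it at query time.

## A Proofs

### A.1 Lemma 5

Rotate so that $z_0=1$, and put $P(z)=\prod_{j=1}^k(z-z_j)/(1-z_j)$. We bound the growth of $P$ and then multiply it by a rapidly decaying kernel.

*Growth.* Fix $\theta\in[-\pi,\pi]$. For $z$ uniform on the circle, let
$$\zeta=\log\frac{|e^{\mathrm i\theta}-z|}{|1-z|},\qquad \Delta=\min(|e^{\mathrm i\theta}-z|,|1-z|).$$
Rotation invariance gives $\mathbb E\zeta=0$. Also $|\zeta|\le\log(1+|\theta|/\Delta)$, and $\Delta\le u$ has probability at most $Cu$. Hence
$$\mathbb E\,\zeta^2e^{|\zeta|/2}\le C\int_0^\infty\log^2\Big(1+\frac{|\theta|}u\Big)\Big(1+\frac{|\theta|}u\Big)^{1/2}du\le C|\theta| .$$
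For $0\le s\le1/2$ we have $e^{s\zeta}\le1+s\zeta+s^2\zeta^2e^{|\zeta|/2}$. By independence, for an absolute $C_2$,
$$\mathbb E|P(e^{\mathrm i\theta})|^s\le\exp(C_2ks^2|\theta|). \tag{11}$$

*The kernel.* Fix an integer $B\ge1$. Following Ingham's product construction [7], put
$$F(z)=\prod_{i\ge0}\Big(\frac{1+z+\dots+z^{N_i-1}}{N_i}\Big)^{8^iB},\qquad N_i=\Big\lceil\frac L{4\cdot16^iB}\Big\rceil .$$
All but finitely many factors equal one. We have $F(1)=1$ and $\deg F<\sum_iL2^{-i}/4=L/2$. If $C_1\ge2$, then $p=PF$ has degree less than $L$ and is feasible.

Consider the points $\omega_j=e^{2\pi\mathrm ij/L}$ for $-L/2<j\le L/2$. Put $j$ in *zone* $i$ if $i\ge0$ is least with $|j|<6\cdot16^{i+1}B$. Zone $i$ has at most $192\cdot16^iB$ points.

The $i$th bracket in $F$ has modulus at most $\min(1,2\cdot16^iB/|j|)$ at $\omega_j$. In zone $i\ge1$ this is at most $1/3$. So in every zone $i$,
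$$|F(\omega_j)|\le\exp(B-8^iB).$$

*Conclusion.* In zone $i$, apply (11) with $s=2^{-i-1}$. Its exponent is at most $48\pi C_2(k/L)4^iB$, which is at most $4^iB/8$ when $C_1$ is large. By Markov's inequality, $|P(\omega_j)|\le\exp(8^iB/2)$ except with probability $\exp(-4^iB/8)$.

A union bound shows that this holds at all points, except with probability
$$\sum_i192\cdot16^iB\,e^{-4^iB/8}\le Ce^{-B/16}.$$
When it does, Parseval's identity gives
$$\Lambda_*^2\le\sum_j|p(\omega_j)|^2\le e^{2B}\sum_i192\cdot16^iB\,e^{-8^iB}\le Ce^{2B}.$$
Thus $\Lambda_*>Ce^B$ has probability at most $Ce^{-B/16}$ for every integer $B\ge1$. Since $1/20<1/16$, the lemma follows. ∎

### A.2 Theorem 13

The Count+ summary of Theorem 12 gives the upper bound, since each counter needs $O(\log N)$ bits.

For the lower bound, take medians as in section 7, so that level $t$ fails with probability at most $\delta_t=\min(e^{-t},1/100)$. Put $K=K_2$ and $h=\lfloor\log_2(N/(2K^2))\rfloor=\Omega(\log N)$. Assume $U\ge(hK+1)^2/\delta_{t_*}$.

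For $1\le i\le h$, let layer $i$ consist of tokens of sizes $2^i\lceil K/j\rceil$ for $1\le j\le K$, with independent uniform labels. Insert all layers. The total count is at most $2^{h+1}K^2\le N$.

Fix $i$, and let $\mathcal F$ consist of the algorithm's randomness and the labels in layers above $i$. Given $\mathcal F$ and the memory state, one can delete those layers and make queries. If the labels are distinct, at most $2^{i+2}K/u$ of the remaining counts are at least $u$. So the $j$th largest is at most $2^{i+2}K/j$, and
$$\sigma_{\mathbf n}(k)\le2^{i+2}K/k .$$

For $j\le K/9$, put $t=\tau(9j)$, with $\tau$ as in Theorem 12. The permitted error at level $t$ is at most $\frac49\,2^iK/j$. Test whether an estimate exceeds $\frac12\,2^iK/j$. The label of token $j$ in layer $i$ passes with probability at least $1-2\delta_t$. A fresh label passes with probability at most $2\delta_t$. By (8), the memory state has information at least $t/4$ about this label, given $\mathcal F$.

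Apply the chain rule from the highest layer down, and use the independence of the labels within each layer. Given the algorithm's randomness, the state has entropy at least
$$\frac h4\sum_{j\le K/9}\tau(9j)\ \ge\ \frac h4\sum_t\Big\lfloor\frac{K_t}9\Big\rfloor\ \ge\ \frac h{72}\sum_tK_t .$$
This is $\Omega(\log N\sum_tK_t)$. ∎
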